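# Quantum Neural Networks of Optimal Size for Sobolev Approximation in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Zhang and Sun approximate Sobolev functions in $L_2$ by a quantum neural network (QNN) that implements $n$ Fourier terms. It has width $O(\log n)$, depth $O(n\log n)$, $O(n)$ parameters and a rescaled output. We construct a network for periodic Sobolev functions with $O(\mathcal H/\log\mathcal H)$ gates and parameters, where $\mathcal H=O(n)$ is an explicit entropy. It needs no rescaling, and at width $O(\log n)$ its depth is $O(\mathcal H/\log^2 n)$. We prove a matching lower bound, up to a factor $1+o(1)$ in the accuracy. The constants depend only on the smoothness $s$, so the results hold in all dimensions $d$ simultaneously. For non-periodic functions and a small fixed accuracy $\epsilon$, the optimal size is polynomial in $d$, with exponent $4(s!)^{1/s}\epsilon^{-2/s}+O(\log(1/\epsilon))$.

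## 1. Introduction

A quantum neural network represents a function by the output of a parameterized circuit. Many such models are known to be universal. The quantitative question is how many qubits, gates and parameters a prescribed accuracy requires, especially when the input has many coordinates.

The Spectral Adaptive Quantum Neural Network (SAQNN) of Tang, Zhang and Sun [1] addresses this question for Sobolev functions with values in $[0,1]$. Their Theorem 2 states that $L_2$ error $\epsilon$ is reached with width $O(\log n)$, depth $O(n\log n)$ and $O(n)$ parameters, where
$$n=O\big((d+1/\epsilon)^{16\epsilon^{-2/s}}\big).$$
The output is multiplied by a rescale coefficient $a$, the $\ell_1$ norm of the retained Fourier coefficients. This also multiplies the measurement error.

We show that fewer gates than Fourier terms suffice, that one can take $a=1$, and that the resulting size is optimal.

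### 1.1. Related research

**Classical models.** Optimal rates for deep ReLU networks are established in [2, 3]. Kühn, Mayer and Ullrich [4] estimate the number of Fourier terms needed in high dimension, and their bounds are the input to [1]. The quantity $\mathcal H$ is the classical volume term in the metric entropy of an ellipsoid; see [5] for its history. Size bounds of the form "information divided by its logarithm" go back to Shannon and Lupanov [6], for Boolean circuits whose wiring depends on the target.

**Quantum models.** Approximation results are available for Hölder functions [7], Sobolev functions [8] and smooth periodic functions [9]. Senge [10, §10.30.2] reports that fixed-encoding QNNs with polynomially many trainable gates need $\epsilon^{-d/\beta}$ parameters, up to a logarithmic factor, for uniform approximation at smoothness $\beta$. Together with [1], this is the closest earlier result known to us. We work in $L_2$, count all gates, leave no logarithmic gap, and obtain constants independent of $d$. Depth-optimal state preparation [11] shortens part of SAQNN, but still uses order $n$ gates.

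**Techniques.** Our construction uses the following known ideas: linear combinations of unitaries [12], coin-weighing matrices [13], greedy approximation [14], dynamical decoupling [15] and amplitude loading by comparison [16]. The lower bound, like VC-dimension bounds, rests on counting sign patterns [17].

### 1.2. Our results

Fix an integer $s\ge1$. Norms use the uniform probability measure on $[-\pi,\pi]^d$, and $\|f\|_{H^s}^2=\sum_{|\alpha|\le s}\|D^\alpha f\|_2^2$. For $0<\rho\le1$, let
$$\mathcal B^{\square}=\{f:[-\pi,\pi]^d\to[0,1]\ :\ \|f\|_{H^s}\le\rho\},$$
and let $\mathcal B^{\rm per}$ be its intersection with the periodic Sobolev space. The theorem of [1] is stated for the first class, while its proof uses estimates for the second.

We keep the readout of [1]:
$$h_\theta(x)=\langle0|U_\theta(x)^\dagger OU_\theta(x)|0\rangle^{1/2},\qquad O=|0\rangle\langle0|.$$
An architecture *approximates a class to accuracy $\epsilon$* if each $f$ in it has $\theta$ and $a\ge0$ with $\|ah_\theta-f\|_2\le\rho\epsilon$. The choices $\rho=1$ and $\rho=(2\pi)^{-d/2}$ give the unit ball for normalized and ordinary Lebesgue measure. Define
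$$w(j)=\sum_{|\alpha|\le s}j^{2\alpha},\qquad n=\#\{j\in\mathbb Z^d:w(j)<\epsilon^{-2}\},\qquad \mathcal H(\epsilon)=\sum_{j\in\mathbb Z^d}\ln_+\frac1{\epsilon\sqrt{w(j)}}. \tag{1}$$
Thus $n$ is the least size of a Fourier spectrum that approximates the whole periodic unit ball. Constants depend only on $s$ unless we say otherwise.

**Theorem 1.** *There are $C,\epsilon_0>0$ with the following property. Let $d\ge1$, $\epsilon\le\epsilon_0$, $\mathcal H=\mathcal H(\epsilon)$ and $C\log\mathcal H\le W\le\mathcal H^{0.99}$. One architecture of width at most $W$ and depth at most*
$$\frac{C\,\mathcal H}{W\log\mathcal H}$$
*approximates $\mathcal B^{\rm per}$ to accuracy $\epsilon$ with $a=1$. In particular, it has $O(\mathcal H/\log\mathcal H)$ gates and parameters.*

**Theorem 2.** *There are $c,C,\epsilon_0>0$ with the following property. Let $d\ge1$, $\epsilon\le\epsilon_0$, $\epsilon'=(1+C\epsilon^2\ln(1/\epsilon))\epsilon$ and $\mathcal H'=\mathcal H(\epsilon')$. Suppose an architecture with $G$ trainable rotations, sharing $P\ge1$ parameters, approximates $\mathcal B^{\rm per}$ to accuracy $\epsilon$. Then*
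$$P\log(G\mathcal H')\ge c\,\mathcal H',\qquad G\ge c\,\frac{\mathcal H'}{\log\mathcal H'}.$$
*The untrained gates may be arbitrary measurable unitary functions of $x$, and $a$ is unrestricted.*

The change from $\epsilon$ to $\epsilon'$ comes only from the condition $0\le f\le1$.

**Corollary 3.** *Drop the range condition from $\mathcal B^{\rm per}$ and allow outputs $ah_\theta+a'$ with $a'\in\mathbb R$. The least number of gates is then $\Theta(\mathcal H(\epsilon)/\log\mathcal H(\epsilon))$, uniformly in $d\ge1$ and $\epsilon\le\epsilon_0$.*

**Theorem 4.** *Let $\epsilon\le\epsilon_0$ and $k=4(s!)^{1/s}\epsilon^{-2/s}$.*

1. *For every $d$, Theorem 1 holds for $\mathcal B^\square$ with $\mathcal H$ replaced by a quantity $\mathcal H_\square\le \exp(C\epsilon^{-1/s})\,d^{\,k+s}$.*
2. *For fixed $\epsilon$ and large $d$, approximating $\mathcal B^\square$ requires at least $d^{\,k-C\ln(1/\epsilon)}$ trainable rotations, in the model of Theorem 2.*
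3. *For fixed $d$, the least number of gates for $\mathcal B^\square$ is $\Theta_{s,d}(\epsilon^{-d/s}/\log(1/\epsilon))$. It is attained with $a=1$.*

### 1.3. Organization

Section 2 collects preliminaries. Section 3 describes the model and compares the bounds with [1]. Section 4 gives a summary and the limitations. The proofs are in Appendices A–F.

## 2. Preliminaries

We write $\log=\log_2$ and $\operatorname{clip}(u)=\min\{1,\max\{0,u\}\}$. The symbol $\mathsf H$ denotes the Hadamard transform on a register.

### 2.1. Data re-uploading quantum neural networks

In the upper bounds, an architecture is a fixed sequence of CNOT gates, trainable rotations $R_y,R_z$, and encoding gates $R_z(cx_i)$ with fixed $c$. Only the angles depend on the target. Global phases are ignored.

Any gate on a bounded number of qubits has a template of bounded size. A gate can be made *optional* by controlling it on a qubit prepared by $R_y(0)$ or $R_y(\pi)$, and then unpreparing that qubit. Reversible addition and comparison of $L$-bit integers take $O(L)$ gates and qubits [18].

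### 2.2. Standard tools

**Phase estimation** [19]. The inverse Fourier transform of $2^{-L/2}\sum_{k<2^L}e^{ik\phi}|k\rangle$ gives $\hat\phi\in2\pi2^{-L}\mathbb Z/2\pi\mathbb Z$ with probability at most $\pi^24^{-L}\operatorname{dist}(\hat\phi,\phi)^{-2}$. Here distance is measured on the circle. Summing gives
$$\mathbb E\operatorname{dist}(\hat\phi,\phi)=O(L2^{-L}).\tag{2}$$

**Product formulas** [20]. For each $r$ there is a finite real sequence $(c_i)$ such that, for Hermitian $A,B$ of norm at most one and $|\tau|\le1$,
$$\Big\|\prod_i e^{i\tau c_{2i-1}A}e^{i\tau c_{2i}B}-e^{i\tau(A+B)}\Big\|\le C_r|\tau|^r.\tag{3}$$

**Sign patterns** [17]. A family of $J$ real polynomials of degree at most $\Delta$ in $v$ variables has at most $(8e\Delta J)^v$ sign patterns in $\{-,0,+\}^J$.

### 2.3. Sobolev weights

A weight is *admissible* if $w(j)=\sum_{\alpha\in\mathcal A}(\sigma j)^{2\alpha}$, where $\sigma\in\{1,\frac12\}$ and $\mathcal A$ is a permutation-invariant, downward closed set with
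$$\{|\alpha|\le1\}\subseteq\mathcal A\subseteq\{|\alpha|\le s\}.$$
For such a weight, define $n$ and $\mathcal H$ as in (1), and put
$$y=\epsilon^{-2},\qquad N(u)=\#\{j:w(j)<u\},\qquad \ell=\log n,\qquad \delta=\frac1{128d^3}.$$

**Lemma 5.** *For small $\epsilon$:*

1. *$N(u/\lambda)\le4\lambda^{-1/(2s)}N(u)$ for all $u>0$ and $\lambda\ge1$. In particular, $n\ge c\epsilon^{-1/s}$.*
2. *$n/(16d^2)\le\mathcal H\le4sn$, and $\mathcal H((1-\delta)\epsilon)\le2\mathcal H(\epsilon)$.*
3. *$2d\le n^{o(1)}$ as $\epsilon\to0$, uniformly in $d$. Hence $\mathcal H=n^{1+o(1)}$.*

From now on, $\epsilon$ is small enough, in terms of $s$ only, that any fixed power of $d\ell$ is dominated by the fixed positive powers of $n$ that occur.

## 3. Model construction and analysis

### 3.1. Structure of the model

A *pointer* register of $O(\ell)$ qubits accumulates the value of the approximant as a phase. Its state $|k\rangle$ is assigned a number $p_k=kp_1$, with $|p_k|\le K\le n^{O(1)}$. A layer *imprints* a function $u$ if it acts as
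$$|k\rangle|0\rangle\longmapsto e^{ip_ku(x)}|k\rangle|0\rangle.$$
Its error is the largest norm error over unit pointer states and inputs $x$. Successive layers add their functions.

Let $M$ be the power of two in $[n^{0.001},2n^{0.001})$, and let $m=M^2=2^b$. Most layers handle $m$ frequencies at once.

#### 3.1.1. Phase code

Constant accuracy in $m$ phases costs only $O(m/\log m)$ gates.

**Lemma 6.** *There is an architecture of width $O(b)$ and depth $O(m/b^2)$ that implements a controlled diagonal gate $D=\operatorname{diag}(e^{i\psi_z})_{z\in\{0,1\}^b}$, returning its ancillas to zero. Given any $m$ target phases, its angles can be chosen to put every $\psi_z$ within $\pi/3$ of its target modulo $2\pi$.*

#### 3.1.2. Spectrum selection

A *block* is a set of $m$ distinct frequencies of the form
$$j_z=u_{z'}+v_{z''},\qquad z=(z',z'')\in\{0,1\}^{b/2}\times\{0,1\}^{b/2},$$
where the integer vectors $u_{z'},v_{z''}$ have entries bounded by $2n$ in absolute value. Only $2M$ vectors are needed to specify it. An *atom* is a function
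$$\Phi(x)=m^{-1/2}\sum_zc_ze^{ij_z\cdot x},\qquad c=S\,\mathsf H\,D\,\mathsf H|0\rangle.\tag{4}$$
Here $D$ comes from Lemma 6, and $S=\operatorname{diag}((-1)^{q(z)})$ for a polynomial $q$ of degree at most two over $\mathbb F_2$.

#### 3.1.3. Accumulation and readout

**Lemma 7.** *There are layers of the following two kinds, each of width $O(\ell)$ and error at most $n^{-s-4}$.*

1. *A single architecture of depth $O(m/\ell^2)$ imprints $t\operatorname{Re}\Phi$, for every atom $\Phi$ and every real $t$ with $K|t|\le n^{-0.01}$.*
2. *For a fixed $j$ with at most $\ell$ nonzero entries, an architecture of depth $\ell^{O(1)}$ imprints $\operatorname{Re}(ce^{ij\cdot x})$, for every complex $c$ with $|c|\le1$.*

After all layers, an inverse Fourier transform makes the pointer hold an estimate of their sum. A comparison turns this estimate into an amplitude. No $\ell_1$ normalization arises.

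### 3.2. Error bounds for Sobolev functions

The main approximation statement is that $O(\mathcal H/m)$ small atoms suffice in every dimension.

**Lemma 8.** *For an admissible weight there are an integer $T=O(\mathcal H/m)$ and a set $\mathcal D$ of at most $n^{1-c}$ frequencies, each with at most $\ell$ nonzero entries, such that the following holds. Every real $F$ with $\sum_jw(j)|\hat F_j|^2\le1$ has an approximant*
$$g(x)=\sum_{j\in\mathcal D}\operatorname{Re}(\hat F_je^{ij\cdot x})+\sum_{i=1}^Tt_i\operatorname{Re}\Phi_i(x)$$
*with $\|F-g\|_2\le\epsilon$, $\|g\|_\infty\le n$ and $0\le t_i\le4\epsilon n^{-0.018}$.*

The table compares the two models on $\mathcal B^{\rm per}$, giving SAQNN the optimal spectrum size $n$ from (1). Recall that $\mathcal H\le4sn$.

| | Width | Depth | Parameters | Rescale coefficient |
|---|---|---|---|---|
| SAQNN [1] | $O(\log n)$ | $O(n\log n)$ | $O(n)$ | Fourier $\ell_1$ norm |
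| Theorem 1 | $O(\log n)$ | $O(\mathcal H/\log^2n)$ | $O(\mathcal H/\log n)$ | $1$ |

Our parameter count is below the order regarded as optimal in [1]. Lower bounds from nonlinear widths require parameters that depend continuously on the target, and our choice is discontinuous.

For fixed $\epsilon$, grouping frequencies by their support shows that $\mathcal H$ is a polynomial in $d$ of degree
$$\kappa(\epsilon)=\max\Big\{r:\binom{r+s}{s}<\epsilon^{-2}\Big\}=(s!)^{1/s}\epsilon^{-2/s}+O(1).$$
Whenever $\kappa(\epsilon')=\kappa(\epsilon)$, the optimal size for $\mathcal B^{\rm per}$ is therefore $\Theta_{s,\epsilon}(d^{\kappa(\epsilon)}/\log d)$.

For $\mathcal B^\square$, Theorem 4 replaces the constant $16$ in the exponent of [1] by the sharp constant $4(s!)^{1/s}$. This is smaller for $s\le8$. For $s\ge9$ it is larger, so the bound of [1] cannot hold for a fixed spectrum with the space and norm defined there. The estimate imported from [4] concerns a periodic space with a different norm.

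## 4. Summary

We have determined the order of the optimal QNN size for periodic Sobolev approximation, with constants independent of the dimension. The construction has fixed wiring, needs no rescaling, and attains the optimal product of width and depth over a wide range of widths.

The results have three limitations. The architecture differs from SAQNN, and its constants and threshold $\epsilon_0$ are not practical. For non-periodic functions in high dimension, the exponent of $d$ is determined only up to $O(\log(1/\epsilon))$. Finally, we claim neither efficient training nor a separation from classical networks.

## Appendix A. Proof of Lemma 5

**Part 1.** Write $|j|$ for the vector of absolute values. Then $w(|j|+e_1)\le4^sw(j)$. If $j_1\ne0$, this follows from $|j_1|+1\le2|j_1|$. If $j_1=0$, downward closure gives the factor $s+1\le4^s$.

For an integer $q\ge1$, the map $(j,r)\mapsto qj+re_1$ with $0\le r<q$ is injective, and $w(qj+re_1)\le(2q)^{2s}w(j)$. Take $q=\lfloor\lambda^{1/(2s)}/2\rfloor$; if this is zero, the claim is trivial. The bound on $n$ follows by taking $u=y$ and $\lambda=y/2$.

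**Part 2.** We have $\mathcal H=\frac12\int_1^yN(u)\,du/u$, so part 1 gives $\mathcal H\le4sn$. We next show
$$N(u)\le4d\,N\big((1-\tfrac1{2d})u\big)\qquad(u\ge6).\tag{5}$$
If $w(j)<3$, map $j$ to itself. Otherwise, for some $i$, the monomials involving $j_i$ sum to at least $(w(j)-1)/d\ge2w(j)/(3d)$. Halve $j_i$, rounding toward zero. This lowers $w$ by at least $w(j)/(2d)$. Each image has at most $3d+1$ preimages, which proves (5).

Integrating over $[(1-\frac1{2d})y,y]$ gives $\mathcal H\ge n/(16d^2)$. Also, (5) gives $N(y/(1-\delta)^2)\le4dn$. Hence
$$\mathcal H((1-\delta)\epsilon)-\mathcal H(\epsilon)\le8d\delta n\le\mathcal H(\epsilon).$$

**Part 3.** Fix an integer $A$ and put $R=(2A)^A$. Vectors with at most $A$ nonzero entries, all bounded by $R$, have weight bounded independently of $d$. For small $\epsilon$ they are all counted by $n$. If $d\ge A$, there are at least $\binom dA(2R)^A\ge(2d)^A$ of them. If $d<A$, there are at least $R\ge(2d)^A$. ∎

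## Appendix B. Proofs of the circuit lemmas

### Proof of Lemma 6

Choose an integer $h$ with $b/8<2^h\le b/4$, and put $L=\lceil(b-h)/2\rceil+1$. Then $L\ge2^h$ and $4^L\le64m/b$. We identify strings of length $2L$ with subsets of $[2L]$.

The first $h$ bits of $z$ specify $l\in[2^h]$. Pad the other bits to even length and insert $11$ as the $l$-th pair, obtaining $u\subseteq[2L]$. The map $z\mapsto(u,l)$ is injective. Put $I=u\cap[2l]$. For real angles $(\theta_v)_{v\subseteq[2L]}$, define
$$\psi_z=\sum_{v\cap I=\emptyset}(-1)^{|u\cap v|}\theta_v.$$

**Choice of angles.** The Walsh transform $\omega_u=\sum_v(-1)^{|u\cap v|}\theta_v$ is invertible, so we may choose the $\omega_u$ freely. Expanding the indicator of $v\cap I=\emptyset$ gives
$$\psi_z=2^{-|I|}\sum_{I'\subseteq I}\omega_{u\setminus I'}.$$
Choose the $\omega_u$ in order of increasing $|u|$. For a given $u$, each associated phase is $2^{-|I|}\omega_u$ plus a known number. Different admissible $l$ give values of $|I|$ differing by at least two, so successive coefficients have ratio at least four.

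Process these coefficients from smallest to largest. For coefficient $c$, move $\omega_u$ by at most $\pi/c$ to hit the corresponding target exactly. Later moves disturb this phase by at most $\pi\sum_{i\ge1}4^{-i}=\pi/3$.

**Circuit.** Set $\chi_i=0$ for $i\in I$, and $\chi_i=(-1)^{u_i}$ otherwise. Then $\psi_z=\sum_v\theta_v\chi(v)$, where $\chi(v)=\prod_{i\in v}\chi_i$. Store each value in $\{0,\pm1\}$ in two qubits. All $\chi_i$ can be computed from $z$ with $O(b^2)$ gates, by running through the values of $l$.

Split $v=(v_0,v_1,v_2)$, where $v_1$ and $v_2$ have $h$ bits each. Let $\gamma\in\{0,1\}$ be the control bit. For each $v_0$ in turn:

1. Compute $\gamma\chi(v_0)$, then all row values $\gamma\chi(v_0)\chi(v_1)$ and all column values $\chi(v_2)$. Each new value needs one multiplication, so this takes $O(b)$ gates and qubits.
2. On each row–column pair, apply $\exp(i\theta_v\cdot\text{row}\cdot\text{column})$. These gates fit in $2^h$ rounds of disjoint pairs.
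3. Undo step 1.

There are $4^{L-h}=O(m/b^3)$ choices of $v_0$, each of depth $O(b)$. Finally, uncompute the $\chi_i$. ∎

### Proof of Lemma 7

**Part 1.** Let $\Sigma(x)=\operatorname{diag}(e^{ij_z\cdot x})$. For each value of $z'$, compute a flag for that value. Controlled on the flag, apply optional phases $e^{\pm i2^rx_i}$ for $i\le d$ and $0\le r\le\ell+1$, then erase the flag. Do the same for $z''$. This fixed architecture implements $\Sigma(x)$ for every block, with $O(Md\ell)$ gates.

Optional phase gates implement every $S$ in (4) with $O(\ell^2)$ gates. Consequently
$$V=\mathsf H\,\Sigma(x)\,S\,\mathsf H\,D\,\mathsf H$$
satisfies $\langle0|V|0\rangle=\Phi(x)$. Its controlled version $C_V$ has width $O(\ell)$ and depth $O(m/\ell^2)$.

Define
$$A=C_V^\dagger(X\otimes I)C_V,\qquad |\Omega\rangle=|+\rangle|0\rangle,\qquad R=2|\Omega\rangle\langle\Omega|-I.$$
Since $R|\Omega\rangle=|\Omega\rangle$,
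$$\tfrac12(A+RAR)|\Omega\rangle=\langle\Omega|A|\Omega\rangle\,|\Omega\rangle=\operatorname{Re}\Phi(x)\,|\Omega\rangle.$$
Thus $\exp(ip_kt(A+RAR)/2)$, applied to $|\Omega\rangle$, gives exactly the desired phase.

Apply (3) to $A/2$ and $RAR/2$, with $r=100(s+5)$. For every $k$, the error is at most $C_rn^{-s-5}$. There are $O(1)$ factors. Up to conjugation by $R$, each has the form $C_V^\dagger e^{icp_ktX}C_V$. As $p_k$ is linear in the bits of $k$, the middle gate consists of $O(\ell)$ controlled rotations. The reflection $R$ takes $O(\ell)$ gates. This proves part 1.

**Part 2.** Run phase estimation coherently on $\phi=j\cdot x+\arg c$, with $L'$ bits. Preparing its input takes $O(L'\ell)$ gates.

We compute $\cos\hat\phi$ reversibly in $O(L')$ space. Start with the fixed-point vector $(1,0)$, with $L'$ fractional bits. Controlled on each bit of $\hat\phi$, rotate it by the angle that bit represents, treating a half-turn as two quarter-turns. A rotation by $\alpha\le\pi/2$ is the standard product of three shears, with coefficients $-\tan(\alpha/2)$, $\sin\alpha$ and $-\tan(\alpha/2)$. Each shear is done in place, by one controlled addition of a rounded constant per source bit. Exact rotations preserve the norm of earlier errors, so the final error is $O(L'^22^{-L'})$.

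Let $\xi$ be the computed cosine. Apply $e^{ip_k|c|\xi}$ using controlled phases between the bits of $k$ and $\xi$. Then undo the computation and the phase estimation. By (2) and $|e^{iu}-e^{iv}|^2\le2|u-v|$, the squared state error is $O(KL'^22^{-L'})$. A sufficiently large $L'=O(\ell)$ proves the claim. ∎

## Appendix C. Proof of Lemma 8

**Step 1: frequency classes.** Let $q$ be the power of two in $[\ell,2\ell)$. Partition the positive integers as follows. Integers below $q$ are singletons. Each range $[2^r,2^{r+1})$ with $2^r\ge q$ is cut into $q$ equal intervals. Reflect this partition to the negative integers and add $\{0\}$.

A *box* is a product of $d$ such intervals. Let $j^\circ$ be the corner nearest the origin of the box containing $j$. A *class* $Q$ is the union of the images of one box under signed permutations of the coordinates. On $Q$, the number $w_Q=w(j^\circ)$ is constant and at most $w(j)$. Call $Q$ *active* if $w_Q<y$.

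By symmetry and monotonicity, a vector of weight below $y$ has at most $\ell$ nonzero entries, each of size at most $n$. Vectors in active classes therefore have at most $\ell$ nonzero entries, each of size at most $2n$.

For every nonincreasing $\varphi\ge0$ that vanishes on $[y,\infty)$,
$$\sum_Q|Q|\,\varphi(w_Q)\le e\sum_j\varphi(w(j)).\tag{6}$$
Indeed, the interval containing a positive integer $u$ ends at or before $(1+1/q)u$. Hence $\sum_{v\ge1}\psi(v^\circ)\le(1+1/q)\sum_{v\ge1}\psi(v)$ holds for $\psi=\mathbf 1_{v\le u}$, and so for all nonincreasing, finitely supported $\psi\ge0$. Fix the support and signs of $j$, and apply this in each of its at most $\ell$ nonzero coordinates. The total factor is at most $(1+1/q)^\ell\le e$.

In particular, the active classes contain at most $en$ frequencies.

**Step 2: exceptional classes.** Let $\mathcal D$ be the union of the active classes with
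$$w_Q<yn^{-0.01}\quad\text{or}\quad|Q|\le n^{0.05}.$$
By (6) and Lemma 5, the first kind contains at most $4en^{1-1/(200s)}$ frequencies.

A class is specified by its distinct positive intervals and their multiplicities. For an active class there are at most $\ell^3$ possible intervals and $\ell$ possible multiplicities. If $r$ distinct intervals occur, then $|Q|\ge r!$. For the second kind this forces $r\le r_0=\ell/(10\log\ell)$. There are at most $\ell^{5r_0}=n^{1/2}$ such classes, with at most $n^{0.55}$ frequencies in total. Thus $|\mathcal D|\le n^{1-c}$.

**Step 3: a block with large energy.** Let $Q$ be any other active class, and let $r\in\mathbb C^Q$. We claim that some block $B\subseteq Q$ satisfies
$$\|r_B\|_2^2\ge\frac m{|Q|}\|r\|_2^2.\tag{7}$$

Suppose first that the boxes of $Q$ have at least $m$ points. Their side lengths are powers of two, so the points of a box are indexed by the binary digits of their offsets from a corner. Fixing all but $b$ digits partitions the box into blocks. Averaging gives (7).

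Otherwise, every signed-permutation orbit in $Q$ meets every box, and so has size $\Lambda>n^{0.05}/m$. We show that each such orbit contains a block. Take a vector in it with $k$ nonzero entries, whose absolute values have multiplicities $k_v$. Then
$$\Lambda=2^k(d)_k\Big/\prod_vk_v!,$$
where $(d)_k$ is the falling factorial.

Sort the coordinates by decreasing absolute value, and deal them alternately into two sets. Each set receives at least $(d-1)/2$ coordinates, at least $k_0=\lfloor k/2\rfloor$ nonzero entries, and at most $\lceil k_v/2\rceil$ copies of each value $v$. The orbit size $\Lambda'$ of either half, under its own signed permutations, therefore satisfies
$$\Lambda'\ge\frac{\prod_{i=0}^{k_0-1}(d-1-2i)}{\prod_v\lceil k_v/2\rceil!},\qquad \Lambda'\ge2^{k_0}.$$
The square of the numerator is at least $(d)_k/d^2$, and $(\lceil k_v/2\rceil!)^2\le k_v!$. So $\Lambda'^2\ge\Lambda/(2^kd^2)$ and $\Lambda'^2\ge2^{k-1}$. Multiplying gives
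$$\Lambda'^4\ge\Lambda/(2d^2)\ge M^4.$$
Choose $M$ vectors from each half-orbit. Their sums form a block inside the orbit.

Now take an orbit on which the mean of $|r_j|^2$ is at least its mean on $Q$. Averaging over the signed permutations of its block gives (7).

**Step 4: a correlated atom.** Choose the polynomial defining $S$ uniformly at random. Its values are four-wise independent, since any one of four distinct points can be isolated by a product of two affine functions.

Put $\tilde r=\mathsf HSr_B$. Each coordinate has second absolute moment $\|r_B\|_2^2/m$, and fourth absolute moment at most three times the square of this number. Hölder's inequality gives
$$\mathbb E|\tilde r_z|\ge\frac{(\mathbb E|\tilde r_z|^2)^{3/2}}{(\mathbb E|\tilde r_z|^4)^{1/2}}\ge\frac{\|r_B\|_2}{\sqrt{3m}}.$$
Fix $S$ with $\|\tilde r\|_1\ge\sqrt{m/3}\,\|r_B\|_2$. Apply Lemma 6 with target phases $\arg\tilde r_z$. The unit vector $c$ in (4), regarded as a vector on $Q$, satisfies
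$$\operatorname{Re}\langle c,r\rangle\ge\frac{\|\tilde r\|_1}{2\sqrt m}\ge\tau:=\sqrt{\frac m{12|Q|}}\,\|r\|_2.$$
Therefore
$$\|r-\tau c\|_2^2\le\Big(1-\frac m{12|Q|}\Big)\|r\|_2^2.\tag{8}$$

**Step 5: iteration.** In each active class outside $\mathcal D$, start from $r=\hat F|_Q$ and apply (8)
$$T_Q=\Big\lceil\frac{12|Q|}m\ln\frac y{w_Q}\Big\rceil$$
times. The remaining energy is at most
$$\frac{w_Q}y\|\hat F|_Q\|_2^2\le\epsilon^2\sum_{j\in Q}w(j)|\hat F_j|^2.$$
The final bound also holds on inactive classes, where we do nothing, and on $\mathcal D$, where we keep the coefficients exactly. The resulting complex polynomial is thus within $\epsilon$ of $F$, and so is its real part $g$. The complex polynomial has at most $en$ terms and $L_2$ norm at most two. Hence $\|g\|_\infty\le2\sqrt{en}\le n$.

At most $en^{0.95}$ classes are processed. By (6) and Lemma 5,
$$T=\sum_QT_Q\le24e\,\mathcal H/m+en^{0.95}=O(\mathcal H/m).$$
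Each step contributes $t\Phi$ with $t=\tau\sqrt m$. Throughout, $\|r\|_2\le w_Q^{-1/2}\le\epsilon n^{0.005}$. Therefore $t\le m\,n^{-0.025}\epsilon n^{0.005}\le4\epsilon n^{-0.018}$. ∎

## Appendix D. Proof of Theorem 1

We prove a more general statement. Theorem 1 is the case $F=f/\rho$.

**Proposition 9.** *Let $w$ be admissible, $\epsilon\le\epsilon_0$ and $0<\rho\le1/\epsilon$. There is an architecture with the width and depth of Theorem 1 such that every real $F$ with $\sum_jw(j)|\hat F_j|^2\le1$ has parameters satisfying*
$$\|h_\theta-\operatorname{clip}(\rho F)\|_2\le\rho\epsilon.$$

*Proof.* It suffices to obtain error $(1+\delta)\rho\epsilon$. We can then replace $\epsilon$ by $(1-\delta)\epsilon$, which at most doubles $\mathcal H$.

**Accumulation.** Put $Z=\min\{1/\rho,n\}\in[\epsilon,n]$. Choose positive integers $L_0,L_1$ with
$$4n\le Z2^{L_0}<8n,\qquad\frac{\ell^2}{\delta\epsilon}\le\frac{2^{L_1}}Z<\frac{2\ell^2}{\delta\epsilon}.$$
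The pointer has $L=L_0+L_1=O(\ell)$ qubits, and $p_k=2\pi k/(Z2^{L_0})$. We may take $K=4\pi\ell^2/(\delta\epsilon)$. The coefficients in Lemma 8 then satisfy $Kt_i\le n^{-0.01}$.

Prepare the uniform pointer state, imprint all terms of $g$ using Lemma 7, and apply the inverse Fourier transform. Call this circuit $E(x)$. There are $O(n)$ layers. Their errors add to $O(n^{-s-3})\le\delta\epsilon/(4n)$.

With ideal layers, $E(x)$ performs phase estimation of $\phi=2\pi g(x)/(Z2^{L_0})\in[-\pi/2,\pi/2]$. Read the outcome as a signed integer $Y\in[-2^{L-1},2^{L-1})$. For such $\phi$, the ordinary distance to $2\pi Y/2^L$ is at most three times the circular distance. By (2),
$$\mathbb E\big|ZY2^{-L_1}-g(x)\big|=O(LZ2^{-L_1})\le\delta\epsilon/2.\tag{9}$$

**Readout.** Define a circuit $\mathrm{Cmp}$ as follows. Apply $\mathsf H$ to a fresh register $z$ of $L_1$ qubits, flip a fresh flag if $z\ge Y$, and apply $\mathsf H$ again. Rotate one more fresh qubit to have amplitude $\rho Z\le1$ at $|0\rangle$. Then $U=E^\dagger\,\mathrm{Cmp}\,E$ satisfies
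$$\langle0|U|0\rangle=\rho Z\,\mathbb E\operatorname{clip}(Y2^{-L_1}).$$
Since $|g|\le n$, we have $\rho Z\operatorname{clip}(g/Z)=\operatorname{clip}(\rho g)$. By (9), the ideal amplitude is within $\rho\delta\epsilon/2$ of this value. The layer errors change it by at most $2\rho Z\cdot\delta\epsilon/(4n)\le\rho\delta\epsilon/2$. Thus
$$|h_\theta(x)-\operatorname{clip}(\rho g(x))|\le\rho\delta\epsilon$$
for every $x$. Clipping is 1-Lipschitz, so Lemma 8 gives the required error.

**Cost.** Layers use the pointer only as a control. Copy it in the computational basis to $\Theta(W/\ell)$ workspaces of $O(\ell)$ qubits each. Distribute each kind of layer evenly among them, and afterwards undo the copying. The total depth is
$$O\Big(\Big(\frac{T\ell}W+1\Big)\frac m{\ell^2}\Big)+\Big(\frac{|\mathcal D|}W+1\Big)\ell^{O(1)}.$$
We have $Tm=O(\mathcal H)$, $|\mathcal D|\le n^{1-c}$ and $\mathcal H/(W\ell)\ge\mathcal H^{0.01}/\ell\ge m$. The depth is therefore $O(\mathcal H/(W\ell))$. The wiring does not depend on $F$. ∎

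## Appendix E. Optimality

**Lemma 10.** *Fix $B\ge1$. There is $C=C(s,B)$ such that the following holds for small $\epsilon$, with $\epsilon'=(1+C\epsilon^2\ln(1/\epsilon))\epsilon$.*

*Let $(\psi_i)_{i\in I}$ be finitely many smooth real functions of mean zero, orthonormal in $L_2$ and orthogonal in $H^s$, with $w_i=\|\psi_i\|_{H^s}^2\ge y/B$. Put*
$$\Gamma(x)=\max_{0\le r\le s}\frac{y^{-r/s}}{|I|}\sum_{i\in I}\sum_{|\alpha|=r}(D^\alpha\psi_i(x))^2,$$
*and assume $\int_{\Gamma>B}\Gamma^s\le\epsilon^6$. Suppose an architecture as in Theorem 2 approximates $\mathcal B^\square$ to accuracy $\epsilon$. Then*
$$\ln4+(2P+1)\ln(CG|I|\epsilon^{-9})\ge\sum_{i\in I}\ln\frac1{\epsilon'\sqrt{w_i}}.\tag{10}$$
*If the $\psi_i$ are periodic, it suffices that the architecture approximate $\mathcal B^{\rm per}$.*

*Proof.* Multiplication by $\rho$ maps the class for $\rho=1$ into the class for $\rho$, and $a$ is free. So we may assume $\rho=1$.

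**Random targets.** Let $\xi$ be uniform in the unit ball of $\mathbb R^I$. Put $z_i=\xi_i/\sqrt{w_i}$ and $g=\sum_iz_i\psi_i$. Then $\|g\|_{H^s}\le1$. We use the standard bound [21]
$$\Pr\big(|\langle\xi,v\rangle|>t\|v\|_2/\sqrt{|I|}\big)\le2e^{-ct^2}.$$
With $X_r=\sum_{|\alpha|=r}(D^\alpha g)^2$, this bound and Minkowski's inequality give
$$(\mathbb EX_r(x)^p)^{1/p}\le C_p\epsilon^2y^{r/s}\Gamma(x).\tag{11}$$
Choose $\beta=C_1\epsilon\sqrt{\ln(1/\epsilon)}\ge\epsilon$ so that $\Pr(|g(x)|>\beta)\le\epsilon^{12}$ wherever $\Gamma(x)\le B$.

Fix a smooth function $\varphi:\mathbb R\to[-2,2]$ with bounded derivatives, equal to the identity on $[-1,1]$. Put $R=\beta\varphi(g/\beta)-g$. For $1\le r\le s$, the chain rule gives
$$\sum_{|\alpha|=r}(D^\alpha R)^2\le C\,\mathbf 1_{|g|>\beta}\sum_{k=1}^r\ \sum_{\substack{r_1+\dots+r_k=r\\r_i\ge1}}\beta^{2-2k}\prod_{i=1}^kX_{r_i}.$$
The constant is independent of $d$: after summing over ordered tuples of coordinates, the term for each set partition factors over its parts. Also, $R^2\le C\mathbf 1_{|g|>\beta}X_0$.

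Hölder's inequality, (11) and $\epsilon^2y^{r/s}\le1$ now yield
$$\mathbb E\|R\|_{H^s}^2\le C\int\Pr(|g(x)|>\beta)^{1/2}(1+\Gamma(x))^s\le C\epsilon^6.$$
Thus $\|R\|_{H^s}\le C_2\epsilon^3$ on a set of vectors $z$ of probability at least $1/2$. Call these vectors good. For them,
$$f_z=\frac{2\beta+g+R}A,\qquad A=1+2\beta^2+C_2\epsilon^3,$$
has values in $[0,4\beta]\subseteq[0,1]$. Its $H^s$ norm is at most one, because $g$ has mean zero. It is periodic if the $\psi_i$ are.

**Sampling.** Take a finite $\epsilon^3$-net inside the good set, and assign each good vector measurably to a nearby net point. For each net point, take a network output within $\epsilon$ of its target. Clip this output and round it down to a multiple of $\epsilon^3$, obtaining $\bar h$. The vector $(A\langle\bar h,\psi_i\rangle)_i$ lies within $A\epsilon+C\epsilon^3$ of every $z$ assigned to that point.

Estimate these inner products from $J=\lceil2|I|\epsilon^{-6}\rceil$ independent uniform inputs. The expected squared error of the vector is at most $|I|/J\le\epsilon^6/2$. So the error is at most $\epsilon^3$ with probability at least $1/2$. By Fubini's theorem, one fixed sample gives estimates within $\epsilon'$ of $z$ on a set of probability at least $1/4$.

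**Counting.** At a fixed input, $a^2h_\theta^2$ is a polynomial of degree at most $2G+2$ in the $2P+1$ variables $a$, $\cos(\theta_i/2)$ and $\sin(\theta_i/2)$. The sampled values of $\bar h$ are determined by at most $J\epsilon^{-3}$ signs of such polynomials minus constants. Hence there are at most $(CG|I|\epsilon^{-9})^{2P+1}$ possible estimates.

The vector $z$ is uniform on an ellipsoid with semi-axes $w_i^{-1/2}$. A ball of radius $\epsilon'$ thus has probability at most $\prod_i\epsilon'\sqrt{w_i}$. A union bound gives (10). ∎

### Proof of Theorem 2

Put $y'=\epsilon'^{-2}$. Use $\sqrt2\cos(j\cdot x)$ and $\sqrt2\sin(j\cdot x)$ for the pairs $\pm j$ with
$$y'/B_0\le w(j)<y',$$
where $B_0=B_0(s)$ is chosen below. Since $\sum_{|\alpha|=r}j^{2\alpha}\le\|j\|_2^{2r}\le(s!\,w(j))^{r/s}$, we have $\Gamma\le s!$. Lemma 10 applies with $B=\max\{2B_0,s!\}$.

By Lemma 5, the frequencies with $w(j)<y'/B_0$ contribute to $\mathcal H'$ at most
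$$(\tfrac12\ln B_0+4s)N(y'/B_0)\le4(\tfrac12\ln B_0+4s)(B_0/2)^{-1/(2s)}N(y'/2).$$
Also, $\mathcal H'\ge\frac{\ln2}2N(y'/2)$. For large $B_0$, the right side of (10) is therefore at least $\mathcal H'/2$.

Both $|I|$ and $1/\epsilon$ are at most $\mathcal H'^{O(1)}$, which proves the first inequality. The second follows from $P\le G$. ∎

### Proof of Corollary 3

By scaling, take $\rho=1$.

For the upper bound, use Appendix D with $Z=2n$. Omit the final rotation, and compare $z$ with $Y+2^{L_1-1}$. The amplitude then approximates $\frac12+g/(2n)$. Since the layer errors total $O(n^{-s-3})$, estimate (9) shows that $2nh_\theta-n$ is within $\delta\epsilon$ of $g$. Replace $\epsilon$ by $(1-\delta)\epsilon$ as before.

For the lower bound, put $\epsilon'=\epsilon/(1-\delta)$ and use all real Fourier modes with $w(j)<\epsilon'^{-2}$. The random function $g$ in Lemma 10 is now itself a target, and $|g|\le\sqrt{|I|}$. Truncate network outputs at $\pm\sqrt{|I|}$. Repeat the sampling argument with net, rounding and sampling errors $\delta\epsilon/4$ each.

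The numbers of samples and thresholds are $n^{O(1)}$. Comparing $ah_\theta+a'$ with a threshold $u$ needs only the signs of $u-a'$ and $a^2h_\theta^2-(u-a')^2$. The same counting gives $P\log(Gn)\ge c\mathcal H(\epsilon')$. By Lemma 5, $\mathcal H(\epsilon')\ge\mathcal H(\epsilon)/2$. ∎

## Appendix F. Proof of Theorem 4

**Part 1.** For $f\in\mathcal B^\square$, define a periodic function by
$$F(t)=\rho^{-1}f(2|t_1|-\pi,\dots,2|t_d|-\pi),\qquad t\in[-\pi,\pi]^d.$$
Even reflection preserves weak derivatives of order at most one in each variable. For $\alpha\in\{0,1\}^d$ with $|\alpha|\le s$, we get $\|D^\alpha F\|_2=2^{|\alpha|}\|D^\alpha f\|_2/\rho$. So Proposition 9 applies with the admissible weight
$$w_\square(j)=\sum_{\alpha\in\{0,1\}^d,\ |\alpha|\le s}(j/2)^{2\alpha}.$$
Let $\mathcal H_\square$ be its entropy.

On some orthant, the mean squared error is at most $(\rho\epsilon)^2$. Substitute $t_i=\pm(x_i+\pi)/2$ with the signs of that orthant. Conjugating each encoding gate by an optional $X$ makes the signs trainable, so the architecture remains fixed.

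If $w_\square(j)<y$ and $j$ has $r$ nonzero entries, then $\binom rs4^{-s}<y$. Hence $r\le k+s$. All entries have size at most $2/\epsilon$, and fewer than $s$ exceed $R=2\epsilon^{-1/s}$. The number of such $j$ is at most
$$(4/\epsilon)^s\sum_{r\le k+s}\binom dr(4R)^r\le(4/\epsilon)^se^{4R}d^{\,k+s}.$$
Lemma 5 now bounds $\mathcal H_\square$.

**Part 2.** For subsets $S\subseteq[d]$ of size $r$, put
$$\psi_S(x)=\prod_{i\in S}\sqrt2\sin(x_i/2).$$
These functions have mean zero, are orthonormal in $L_2$, and are orthogonal in $H^s$. Their common squared $H^s$ norm is
$$w_r=\sum_{i=0}^s\binom{r+i-1}i4^{-i},\qquad \frac{r^s}{4^ss!}\le w_r\le\frac{(r+5s)^s}{4^ss!}.$$
Take the largest $r$ with $w_r<\epsilon'^{-2}$. For small $\epsilon$, we have $w_r\ge y/2$ and
$$r\ge4(s!)^{1/s}\epsilon'^{-2/s}-5s-1\ge k-C\ln(1/\epsilon).$$

Fix $\epsilon$ and let $d\to\infty$. Each of the $s+1$ normalized averages defining $\Gamma$ is bounded independently of $d$, and its mean is at most a constant depending only on $s$. Its variance tends to zero, since terms with disjoint sets $S$ are independent. Thus Lemma 10 applies for large $d$, with $B=B(s)$.

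The right side of (10) is at least $c(s,\epsilon)d^r$. Hence $G\ge d^{r-1}$ for large $d$.

**Part 3.** For fixed $d$, we have $w(j)\asymp(1+\|j\|_2)^{2s}$, so $\mathcal H(\epsilon)\asymp\epsilon^{-d/s}$. The lower bound follows from Theorem 2 and $\mathcal B^{\rm per}\subseteq\mathcal B^\square$.

For the upper bound, use the bounded extension operator from $H^s$ of a cube to $H^s(\mathbb R^d)$ [22], followed by a smooth cutoff. This extends $f/\rho$ to a function $\tilde F$ supported in $(-2\pi,2\pi)^d$. For some $C_d\ge1$, the function $\tilde F(2t)/C_d$ lies in the periodic unit ball.

Apply Proposition 9 with scale $C_d\rho$ and accuracy $2^{-d/2}\epsilon/C_d$, and substitute $t=x/2$. The original cube occupies a fraction $2^{-d}$ of the torus, and clipping does not change $f$ there. The error on the cube is therefore at most $\rho\epsilon$. ∎
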